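\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\Sk}{\operatorname{Sk}}
\newcommand{\cC}{\mathcal{C}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\title{Least Favorable Infinitely Divisible Laws\\ for Bernstein's Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under a right sub-gamma bound with variance factor $V$ and scale $c$, the
threshold $\sqrt{2Vx}+cx$ is reached with probability at most $e^{-x}$. We ask
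how large this probability can be for a centered infinitely divisible law. As
$x\to\infty$, we determine the supremum up to a factor $1+o(1)$, uniformly in
$V,c>0$, and show that scaled Skellam laws of variance exactly $V$ attain it
asymptotically. The factor missing from Bernstein's inequality is explicit. It
has order $x^{-1/4}$ for fixed $V$ and $c$, and its supremum over $V$ and $c$
tends to $1/e$. When $c\sqrt{x/V}$ has a positive finite limit, the normalized
canonical measures of all asymptotically extremal laws converge to one Skellam
measure. As the limit varies, the weight of positive jumps runs once through
$(0,(2+\sqrt3)/4)$, the range in which the optimal Skellam scale is interior
controlled.
\end{abstract}

\section{Introduction}

Let $V,c>0$, and let $X$ be a centered random variable such that
\begin{equation}
 K_X(t):=\log\E e^{tX}\leq \bar K(t):=\frac{Vt^2}{2(1-ct)},
 \qquad 0\leq t<1/c.
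 \label{eq:subgamma}
\end{equation}
Bernstein's inequality \citep[Section~2.4]{blm} states that
\begin{equation}
 \Pp(X\geq u)\leq e^{-x},\qquad u=\sqrt{2Vx}+cx,\quad x>0.
 \label{eq:bernstein}
\end{equation}
For an infinitely divisible law of variance $V$, \citet{cwa} computed the least
admissible scale $c_+(X)$. They also found a transition in the Skellam family.
If positive jumps have weight $0<p<p_+=(2+\sqrt3)/4$, the optimal envelope
touches $K_X$ at a positive argument, whereas for $p\geq p_+$ the third cumulant
fixes the scale.

We consider the converse problem. Given the variance and the scale, how heavy
can the tail be, and which law makes it heaviest? Let $\cC(V,c)$ be the class of
centered infinitely divisible laws satisfying \eqref{eq:subgamma}. Its members
have variance at most $V$, and it contains every such law with variance $V$ and
$c_+\leq c$. Put
\[
 T(V,c,x)=\sup_{X\in\cC(V,c)}\Pp\bigl(X\geq\sqrt{2Vx}+cx\bigr).
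\]
One member of the class, a compound Poisson law with exponential jumps, has
$K_X=\bar K$ and so maximizes every Chernoff bound. It turns out not to be
least favorable for the tail itself.

Factors missing from exponential bounds were recovered for summands bounded from
above by \citet{talagrand}, \citet{bentkus} and \citet{pinelis}. The closest
result for unbounded summands is that of \citet{fgl}. Under Bernstein's moment
condition, which is stronger than \eqref{eq:subgamma}, they obtain an explicit
Mills-ratio factor in the range $cu/V<1/3$. It is asymptotically exact when
$c/\sqrt V$ and $cu/V$ tend to zero. The theorem of \citet{br} gives the
prefactor for the convolution powers of one fixed law. For infinitely divisible
laws, \citet{houdre} bounds the exponent through the L\'evy measure, and
\citet{cwb} compare optimized sub-gamma envelopes with the Chernoff exponent.
\citet{kca} find sharp convex-order bounds over the two-sided sub-gamma class
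without infinite divisibility, and their extremal laws have two atoms. These
works do not determine $T$.

The answer depends on two dimensionless parameters,
\begin{equation}
 m=1+c\sqrt{2x/V},\qquad N=x/m.
 \label{eq:mN}
\end{equation}
For $m>1$, let $h_m$ be the unique positive solution of
\begin{equation}
 (m+1)P(h)-(m-1)Q(h)=\frac2m,
 \qquad P(h)=\frac h2\coth\frac h2,\quad Q(h)=\frac{h^2}{4(P(h)-1)}.
 \label{eq:root}
\end{equation}
Define
\begin{equation}
 \Lambda(m)=\frac{h_m}{(1-e^{-h_m})\sqrt{2(m+1)P(h_m)-2/m}},
 \qquad
 \Pi(N)=e^{-2N}\max_{n\geq1}\frac1{n!}\Bigl(\frac{eN^2}{n}\Bigr)^n,
 \label{eq:factors}
\end{equation}
where $n$ runs over the integers. We prove that
\begin{equation}
 T(V,c,x)=(1+o(1))\,\Lambda(m)\,\Pi(N)\,e^{-x}
 \qquad(x\to\infty),
 \label{eq:main-intro}
\end{equation}
uniformly in $V,c>0$, and that the same formula holds for the supremum over
scaled Skellam laws with variance $V$ and $c_+\leq c$. Two consequences are
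\[
 \lim_{x\to\infty}\ \sup_{V,c>0}e^xT(V,c,x)=\frac1e,
 \qquad
 T(V,c,x)\sim\Bigl(\frac{c^2}{2\pi^2Vx}\Bigr)^{1/4}e^{-x}
 \quad\text{for fixed }V,c.
\]
The order of $T$ is also determined, up to absolute constants, for every
$x\geq1$.

When $x\to\infty$ and $m$ converges in $(1,\infty)$, the extremal jump
distribution is asymptotically unique. It is of Skellam type, with a weight
$p_m$ on positive jumps, and $m\mapsto p_m$ is a decreasing bijection from
$(1,\infty)$ onto $(0,p_+)$. Each interior-controlled Skellam law is thus least
favorable for one value of $m$. In particular, negative jumps are needed to
maximize the right tail in this regime.

The tools are classical. They are exponential tilting, the band-limited majorant
of \citet{gv}, a quadrature argument of Chebyshev--Markov type \citep{karlin},
and a Sperner-type disjointness argument combined with the inequality of
\citet{lw}. The work lies in the two extremal problems to which they lead,
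solved in Proposition~\ref{prop:extremal} and Lemma~\ref{lem:atoms}.

Section~\ref{sec:tangent} constructs the extremal Skellam laws.
Section~\ref{sec:many} treats $N\to\infty$, and Section~\ref{sec:few} treats
bounded $N$. Section~\ref{sec:main} assembles the main theorem and derives its
consequences.

\section{Tangent Skellam laws}
\label{sec:tangent}

Let $X$ be centered and infinitely divisible, with finite variance and L\'evy
measure $\nu$. Its canonical measure $H_X$ equals $y^2\nu(\dd y)$ off the origin
and has the Gaussian variance as its atom at the origin. The mass of $H_X$ is
the variance of $X$, and
\[
 K_X(t)=\frac{t^2}{2}\int A(ty)\,H_X(\dd y),
 \qquad A(z)=\frac{2(e^z-1-z)}{z^2}.
\]
The function $A$ is increasing, with $A(-\infty)=0$ and $A(0)=1$. A translate of
$X$ is assigned the same canonical measure. We write $\Sk(V,b,p)$ for the
centered law with canonical measure $V\{p\delta_b+(1-p)\delta_{-b}\}$. This is
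the law of
\begin{equation}
 b(\eta_+-\eta_-)-V(2p-1)/b,
 \label{eq:skellam}
\end{equation}
where $\eta_\pm$ are independent Poisson variables with means $pV/b^2$ and
$(1-p)V/b^2$. Its cumulant generating function is $Vt^2M_p(tb)/2$, where
$M_p(z)=pA(z)+(1-p)A(-z)$.

The Chernoff argument for \eqref{eq:bernstein} uses the point
$t=\sqrt{2x/V}/m$. Direct calculation gives $ct=1-1/m$ and
\begin{equation}
 Vt^2=\frac{2N}{m},\qquad tu=(m+1)N=x+N,\qquad
 \bar K(ts)=Ng_m(s),
 \label{eq:normalization}
\end{equation}
where
\[
 g_m(s)=\frac{s^2}{m-(m-1)s},\qquad s<s_m:=\frac m{m-1}.
\]
Here $g_m(1)=1$ and $g_m'(1)=m+1$, so $x=\sup_{0\leq r<1/c}\{ru-\bar K(r)\}$. We
also allow $m=1$, with $s_1=\infty$.

For a finite measure $H$, write
\[
 \hat H(s)=\int e^{sy}H(\dd y),\qquad
 k_H(s)=\frac{s^2}{2}\int A(sy)H(\dd y)=\int_0^s(s-r)\hat H(r)\dd r.
\]
Call $H$ \emph{$m$-tangent} if $H(\R)\leq2/m$, $\hat H(1)<\infty$, $k_H(1)=1$
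and $k_H'(1)=m+1$. The last two conditions are equivalent to
\begin{equation}
 \int_0^1\hat H(s)\dd s=m+1,\qquad \int_0^1(2s-1)\hat H(s)\dd s=m-1.
 \label{eq:tangent}
\end{equation}
The \emph{span} of a nonzero $H$ is the largest $h>0$ such that $H$ is carried
by $h\Z\setminus\{0\}$. It is zero if no such $h$ exists.

We use Descartes' rule in the following form \citep{karlin}. If a nonzero signed
measure on $\R$ has at most $n$ sign changes, then its two-sided Laplace
transform has at most $n$ zeros, counted with multiplicity, in the interior of
its interval of absolute convergence. Extend the functions in \eqref{eq:root}
continuously by $P(0)=1$ and $Q(0)=3$.

\begin{lemma}[Quadrature inequalities]
\label{lem:quadrature}
On $[0,\infty)$, the function $P$ increases strictly to infinity, and $Q/P$
decreases strictly from $3$ to $1$. If $|y|\geq h\geq0$, then
\begin{align}
 e^y&\geq\int_0^1\{P(h)+Q(h)(2s-1)\}e^{sy}\dd s, \label{eq:quad1}\\
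 1&\geq\int_0^1\{P(h)-Q(h)(2s-1)\}e^{sy}\dd s. \label{eq:quad0}
\end{align}
For $h>0$, each is an equality exactly when $|y|=h$.
\end{lemma}

\begin{proof}
For $h>0$ we have $P'(h)=(\sinh h-h)/(4\sinh^2(h/2))>0$. With $z=h/2$ and
$\tau=\tanh z$,
\[
 \frac PQ=\frac{z-\tau}{z\tau^2}
 =\frac{\sum_{n\geq0}\tau^{2n}/(2n+3)}{\sum_{n\geq0}\tau^{2n}/(2n+1)}.
\]
This is the mean of the increasing sequence $(2n+1)/(2n+3)$ under weights
proportional to $\tau^{2n}/(2n+1)$. The weights increase with $\tau$ in the
likelihood ratio order, so the mean increases strictly. Its limits are $1/3$
and $1$.

Let $h>0$. The identities
\begin{align*}
 P(h)\int_0^1\cosh(z(2s-1))\dd s&=\cosh z,\\
 Q(h)\int_0^1(2s-1)\sinh(z(2s-1))\dd s&=\sinh z
\end{align*}
give equality in \eqref{eq:quad1} at $y=\pm h$. The difference of the two sides
of \eqref{eq:quad1} is the transform of a unit atom at $1$ minus a linear
density on $(0,1)$. This measure has at most two sign changes. Hence $\pm h$ are
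the only zeros, and both are simple. The difference is positive for large $y$,
so it is positive for $|y|>h$. Replacing $y$ by $-y$ and $s$ by $1-s$ gives
\eqref{eq:quad0}. The case $h=0$ follows by continuity.
\end{proof}

For $m\geq1$, put
\begin{gather*}
 v_m=(m+1)P-(m-1)Q,\qquad w_m=(m+1)P+(m-1)Q,\\
 D(h)=\frac h{1-e^{-h}},\qquad D(0)=1.
\end{gather*}
Since $v_m=P\{m+1-(m-1)Q/P\}$, the function $v_m$ tends to infinity and has
positive derivative at every $h>0$ where it is positive. Also
$v_m(0)=4-2m\leq2/m$, with equality only for $m=1$. Thus \eqref{eq:root} has a
unique root $h_m\geq0$, and
\begin{equation}
 v_m(h)\leq2/m\quad\Longleftrightarrow\quad h\leq h_m.
 \label{eq:span-bound}
\end{equation}
The root is continuous on $[1,\infty)$ and vanishes at $m=1$. On $(1,\infty)$ it
is positive and continuously differentiable. Next,
$D=P\{1+\tanh(h/2)\}$, so
\begin{equation}
 \frac{D^2}{w_m}=\frac{P\,\{1+\tanh(h/2)\}^2}{m+1+(m-1)Q/P}
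 \quad\text{is strictly increasing in }h.
 \label{eq:monotone}
\end{equation}
The definition \eqref{eq:factors} reads $\Lambda(m)=D(h_m)/\sqrt{w_m(h_m)}$. In
particular, $\Lambda$ extends continuously by $\Lambda(1)=1/\sqrt2$.

At $h_m$ we have $Q/P<(m+1)/(m-1)$, which forces $h_m\to\infty$ as $m\to\infty$.
For large $h$,
\[
 P=\tfrac h2+o(1),\qquad Q=\tfrac h2+1+o(1),\qquad P',Q'=\tfrac12+O(h^{-2}).
\]
Write \eqref{eq:root} as $P+Q=m(Q-P)+2/m$. This equation and its derivative in
$m$ give
\begin{equation}
 h_m\sim m,\qquad \frac{\mathrm dh_m}{\mathrm dm}\to1,\qquad
 w_m(h_m)\sim m^2,\qquad \Lambda(m)\to1
 \qquad(m\to\infty).
 \label{eq:large-m}
\end{equation}
We set $\Lambda(\infty)=1$.

The ratio in the next statement is the Bahadur--Rao prefactor of a law with
canonical measure proportional to $H$.

\begin{proposition}[The largest prefactor]
\label{prop:extremal}
If $m\geq1$ and $H$ is $m$-tangent with span $h$, then
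\begin{equation}
 \frac{D(h)}{\sqrt{\hat H(1)}}\leq\Lambda(m).
 \label{eq:extremal}
\end{equation}
For $m>1$, exactly one $m$-tangent measure gives equality. It has the form
\[
 H_m^*=\frac2m\{p_m\delta_{h_m}+(1-p_m)\delta_{-h_m}\},\qquad 0<p_m<1.
\]
The function $g_m-k_{H_m^*}$ is positive on $(0,1)\cup(1,s_m)$. Its zeros at $0$
and $1$ have orders exactly three and two.
\end{proposition}

\begin{proof}
The measure $H$ is carried by $\{|y|\geq h\}$. Integrating \eqref{eq:quad0} and
\eqref{eq:quad1} against it and using \eqref{eq:tangent}, we obtain
\[
 2/m\geq\hat H(0)\geq v_m(h),\qquad \hat H(1)\geq w_m(h).
\]
Now \eqref{eq:span-bound} and \eqref{eq:monotone} prove \eqref{eq:extremal}.
For $m>1$, equality forces $h=h_m$ and
\begin{equation}
 H=\alpha\delta_h+\beta\delta_{-h},\qquad \hat H(0)=2/m,\qquad
 \hat H(1)=w_m(h).
 \label{eq:candidate}
\end{equation}
These linear equations determine real numbers $\alpha,\beta$. It remains to
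examine the signed measure $H$ that they define.

The equality cases of Lemma~\ref{lem:quadrature} show that $H$ satisfies
\eqref{eq:tangent}. Hence $\Delta=g_m-k_H$ has a zero of order at least three at
$0$ and a zero of order at least two at $1$. By Rolle's theorem, $\Delta''$ has
at least three zeros. On the other hand,
\[
 \Delta''(s)=\frac2m(1-s/s_m)^{-3}-\alpha e^{sh}-\beta e^{-sh}
\]
is the transform of a multiple of a Gamma density on $(0,\infty)$ minus
$\alpha\delta_h+\beta\delta_{-h}$. This measure has three sign changes if
$\alpha,\beta>0$, and at most two otherwise. Therefore $\alpha,\beta>0$, and
$\Delta$ has exactly five zeros in $(-\infty,s_m)$, counted with multiplicity.
Since $\Delta\to+\infty$ at $s_m$, the assertions follow.
\end{proof}

We next hold $V$ fixed, take $c=1$, and let $m$ vary. Then
\begin{equation}
 t(m)=1-\frac1m,\quad x(m)=\frac{V(m-1)^2}{2},\quad
 u(m)=\frac{V(m^2-1)}{2},\quad N(m)=\frac{x(m)}{m}.
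 \label{eq:unit-scale}
\end{equation}
Put $b_m=h_m/t(m)$, and let $S_m$ have the law $\Sk(V,b_m,p_m)$. The variable
$t(m)S_m$ has canonical measure $N(m)H_m^*$. By
Proposition~\ref{prop:extremal}, $K_{S_m}$ lies below $\bar K$ and is tangent to
it at $t(m)$. Thus $c_+(S_m)=1$.

\begin{proposition}[The tangent family]
\label{prop:family}
The functions $b_m$ and $p_m$ are continuously differentiable on $(1,\infty)$,
with $b_m'>0$ and $p_m'<0$. As $m\to\infty$, $b_m\sim m$ and $b_m'\to1$. The
range of $p_m$ is $(0,p_+)$. Finally,
\begin{equation}
 u(m)+2V(2p_m-1)/b_m\geq x(m).
 \label{eq:drift}
\end{equation}
\end{proposition}

\begin{proof}
Differentiability follows from \eqref{eq:candidate}, and the limits follow from
\eqref{eq:large-m}. Let $K(t;b,p)=Vt^2M_p(tb)/2$. At the point
$(t(m);b_m,p_m)$ we have $K=\bar K$ and $\partial_tK=\bar K'$. Differentiating
the first identity in $m$ gives
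\[
 b_m'\,\partial_bK+p_m'\,\partial_pK=0.
\]
Here $\partial_pK>0$, and $b\,\partial_bK=t\,\partial_tK-2K=(m-1)N(m)>0$. If
$b_m'$ vanished, so would $p_m'$. Differentiating the second identity would then
give $\partial_t^2K=\bar K''$, although the contact has order exactly two. Thus
$b_m'$ has constant sign. It is positive by its limit, and so $p_m'<0$.

We use Theorem~6.2 of \citet{cwa}. It says that a Skellam law with unit jumps
has $c_+=(2p-1)/3$ for $p\geq p_+$. For $0<p<p_+$, its scale is a positive
number $\gamma$, and $M_p(z)\leq(1-\gamma z)^{-1}$ holds on $(0,1/\gamma)$ with
equality at some point $h$. The contact of $K_{S_m}$ and $\bar K$ at zero has
order exactly three, so $(2p_m-1)b_m/3<1=c_+(S_m)$. Hence $p_m<p_+$.
Conversely, let $0<p<p_+$ and put $m=M_p(h)>1$. Then
$H=(2/m)\{p\delta_h+(1-p)\delta_{-h}\}$ satisfies $k_H\leq g_m$ on $(0,s_m)$
with equality at $1$, so it is $m$-tangent. The equality cases of
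Lemma~\ref{lem:quadrature} give $v_m(h)=2/m$ and $\hat H(1)=w_m(h)$. Thus
$H=H_m^*$ and $p=p_m$.

With $\alpha,\beta,h,H$ as in \eqref{eq:candidate}, the first identity in
\eqref{eq:tangent} gives
\begin{align*}
 m+1+\frac{2(\alpha-\beta)}h
 &=\frac{\alpha(e^h+1)-\beta(1+e^{-h})}{h}
 =\frac{\coth(h/2)}{h}\{\hat H(1)-\hat H(0)\}\\
 &=(m-1)\frac{P(h)}{P(h)-1}\geq m-1.
\end{align*}
Multiplication by $N(m)/t(m)$ proves \eqref{eq:drift}.
\end{proof}

\section{The many-jump regime}
\label{sec:many}

In this section and the next, $(V,c,x)$ and the laws vary along a sequence. We
usually omit its index. Here we assume that
\begin{equation}
 N\to\infty,\qquad m\to m_0\in[1,\infty].
 \label{eq:many}
\end{equation}

Let $f_\lambda(y)=e^{-\lambda y}\mathbf 1_{\{y\geq0\}}$. We need the following
result of \citet{gv}. For $\lambda,b>0$ there is a continuous integrable
function $U\geq f_\lambda$ such that
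\begin{equation}
 \int U(y)\dd y=\frac{b}{1-e^{-\lambda b}},\qquad
 \int e^{-i\xi y}U(y)\dd y=0\quad\text{for }|\xi|\geq2\pi/b.
 \label{eq:gv}
\end{equation}
It allows us to treat lattice, nonlattice and nearly lattice laws together.

\begin{lemma}[A local upper bound]
\label{lem:local}
Let $W_j$ be infinitely divisible with canonical measure $N_jG_j$. Suppose that
$N_j\to\infty$ and that $G_j$ converges weakly to a nonzero finite measure $G$
of span $h$. Then, for every $\lambda>0$,
\[
 \limsup_j\sqrt{2\pi N_j}\,\sup_{a\in\R}\E f_\lambda(W_j-a)
 \leq\frac{D(\lambda h)}{\lambda\sqrt{G(\R)}}.
\]
\end{lemma}

\begin{proof}
The characteristic function of $W_j$ has modulus
$\exp\{-N_j\xi^2\gamma_j(\xi)\}$, where
\[
 \gamma_j(\xi)=\int\frac{1-\cos\xi y}{(\xi y)^2}\,G_j(\dd y)
\]
and the integrand is $1/2$ when $\xi y=0$. The integrand is bounded and jointly
continuous, so $\gamma_j$ converges locally uniformly to the corresponding
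function $\gamma$ of $G$. We have $\gamma(0)=G(\R)/2$. For $\xi\neq0$,
$\gamma(\xi)$ vanishes only if $G$ is carried by $(2\pi/\xi)\Z\setminus\{0\}$.
Thus $\gamma$ is bounded away from zero on $[-2\pi/b,2\pi/b]$ whenever $b>h$.

Take $U$ as in \eqref{eq:gv}. Since $U\geq0$, Fourier inversion gives
\[
 \E f_\lambda(W_j-a)\leq\E U(W_j-a)
 \leq\frac{b}{2\pi(1-e^{-\lambda b})}
 \int_{-2\pi/b}^{2\pi/b}e^{-N_j\xi^2\gamma_j(\xi)}\dd\xi.
\]
After rescaling $\xi$ by $\sqrt{N_j}$, dominated convergence shows that the
integral is asymptotic to $\sqrt{2\pi/(N_jG(\R))}$. Let $b\downarrow h$.
\end{proof}

\begin{proposition}[Upper bound and equality case]
\label{prop:many-upper}
Assume \eqref{eq:many}, and let $X\in\cC(V,c)$. Then
\[
 \limsup\sqrt{2\pi N}\,e^x\,\Pp(X\geq u)\leq\Lambda(m_0).
\]
If $1<m_0<\infty$ and $\sqrt{2\pi N}\,e^x\Pp(X\geq u)\to\Lambda(m_0)$, then
$H_{tX}/N$ converges weakly to $H_{m_0}^*$.
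\end{proposition}

\begin{proof}
Replace $X$ by $tX$, so that $t=1$ in \eqref{eq:normalization}. Put $H=H_X/N$
and $k=k_H$. Then $H(\R)\leq2/m$ and $0\leq k\leq g_m$ on $[0,s_m)$. Let $W$
have the law of $X$ tilted by $e^y$. It is infinitely divisible with canonical
measure $Ne^yH(\dd y)$, and
\begin{equation}
 e^x\,\Pp(X\geq u)=e^{N(k(1)-1)}\,\E f_1(W-u)\leq\E f_1(W-u).
 \label{eq:tilt}
\end{equation}
Pass to a subsequence that realizes the upper limit. If this limit is zero,
there is nothing to prove. Otherwise the equality in \eqref{eq:tilt} forces
$k(1)\to1$.

Suppose first that $m_0<\infty$. Along a further subsequence, $H$ converges
vaguely to a measure $H_0$ of mass at most $2/m_0$. For each $0<s'<s_{m_0}$, the
bound on $k(s')$ keeps $\int_1^\infty y^{-2}e^{s'y}H(\dd y)$ bounded. For $s>0$,
both $A(sy)$ and $e^y$ vanish as $y\to-\infty$. It follows that
$k(s)\to k_{H_0}(s)$ for $0<s<s_{m_0}$, and that $e^yH\to e^yH_0$ weakly. Thus
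$k_{H_0}\leq g_{m_0}$ with equality at the interior point $1$, and $H_0$ is
$m_0$-tangent. Lemma~\ref{lem:local} with $\lambda=1$ and
Proposition~\ref{prop:extremal} give the bound.

In the equality case, every subsequential vague limit gives equality in
\eqref{eq:extremal}, and so equals $H_{m_0}^*$. This measure has the full mass
$2/m_0$, so the convergence is weak.

Now let $m_0=\infty$. The variable $W/m$ has canonical measure $NG$, where $G$
is the image of $m^{-2}e^yH(\dd y)$ under $y\mapsto y/m$. Put
$\psi(r)=k(1+r/m)$. For fixed $r<1$ and large $m$,
\[
 0\leq\psi(r)=\psi(0)+r\psi'(0)+\int\frac{e^{ry}-1-ry}{y^2}\,G(\dd y)
 \leq\frac{(1+r/m)^2}{1-r(1-1/m)}.
\]
The right side tends to $1/(1-r)$. Since $\psi$ is convex and $\psi(0)\to1$, we
get $\psi'(0)\to1$. The display then keeps $\int e^{ry}G(\dd y)$ bounded for
every $r<1$. Along a subsequence, $G$ therefore converges weakly to a measure
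$G_0$ with
\begin{equation}
 0\leq1+r+\int\frac{e^{ry}-1-ry}{y^2}\,G_0(\dd y)\leq\frac1{1-r},\qquad r<1.
 \label{eq:limit-envelope}
\end{equation}
Divide by $|r|$ and let $r\to-\infty$. Monotone convergence shows that $G_0$ is
carried by $(0,\infty)$ and that $\int y^{-1}G_0(\dd y)=1$. The middle
expression in \eqref{eq:limit-envelope} thus equals
$1+\int(e^{ry}-1)y^{-2}G_0(\dd y)$. Letting $r\to-\infty$ again gives
$\int y^{-2}G_0(\dd y)=1$. If $h$ is the span of $G_0$, it follows that
$G_0(\R)\geq h^2$.

For fixed $\lambda$ we eventually have $f_1(my)\leq f_\lambda(y)$ for all $y$.
Lemma~\ref{lem:local}, applied to $W/m$, bounds the upper limit by
$D(\lambda h)/(\lambda\sqrt{G_0(\R)})$. As $\lambda\to\infty$, this tends to
$h/\sqrt{G_0(\R)}\leq1$.
\end{proof}

The law $S_m$ has the right prefactor only if the threshold falls on its
lattice. Centering fixes the position of that lattice, so we move slightly along
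the tangent family.

\begin{proposition}[Skellam lower bound]
\label{prop:many-lower}
Assume \eqref{eq:many}. There are scaled Skellam variables $S$ with variance $V$
and $c_+(S)=c$ such that
\[
 \liminf\sqrt{2\pi N}\,e^x\,\Pp(S\geq u)\geq\Lambda(m_0).
\]
\end{proposition}

\begin{proof}
Scale so that $c=1$, and use the notation \eqref{eq:unit-scale}. We take
$S=S_\mu$ for a suitable $\mu$. If $m_0=1$, let $\mu=m$.

Suppose that $m_0>1$. By \eqref{eq:skellam}, the threshold $u=u(m)$ lies on the
lattice of $S_\mu$ exactly when
\[
 J(\mu)=\frac u{b_\mu}+\frac{V(2p_\mu-1)}{b_\mu^2}
\]
is an integer. Proposition~\ref{prop:family} gives
\[
 J'(\mu)=-\frac{b_\mu'}{b_\mu^2}\Bigl\{u+\frac{2V(2p_\mu-1)}{b_\mu}\Bigr\}
 +\frac{2Vp_\mu'}{b_\mu^2}
 \leq-\frac{b_\mu'}{b_\mu^2}\bigl\{x(\mu)-|u(\mu)-u|\bigr\}.
\]
It also gives a constant $\delta>0$ such that $b_\mu'/b_\mu^2\geq\delta/\mu^2$
for all $\mu\geq m$, far enough along the sequence. Uniformly on the interval
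$[m,m+2m/(\delta N)]$ we have $x(\mu)\sim x$ and $u(\mu)\sim u$. Moreover
$u=O(x)$. Hence $J'\leq-(1+o(1))\delta N/m$ on this interval, and we can choose
$\mu$ in it with $J(\mu)\in\Z$.

In both cases,
\begin{equation}
 \mu\to m_0,\qquad N(\mu)\sim N,\qquad |u(\mu)-u|=O(m).
 \label{eq:perturbation}
\end{equation}
For $m_0>1$, the last estimate follows from $V/N=2m/(m-1)^2=O(1/m)$.

Write $\tau=t(\mu)$ and $h=h_\mu$, and let $W$ have the law of $\tau S_\mu$
tilted by $e^y$. By tangency, $\E W=\tau u(\mu)$ and
\[
 \Pp(S_\mu\geq u)=e^{\bar K(\tau)-\tau u}\,\E f_1(W-\tau u)
 \geq e^{-x}\,\E f_1(W-\tau u).
\]
The variable $W/h$ is a translate of a difference of independent Poisson
variables, and $W$ has variance $\sigma^2=N(\mu)w_\mu(h)$. By
\eqref{eq:large-m} and \eqref{eq:perturbation},
\[
 \sigma\to\infty,\qquad \lambda:=\sigma^2/h^2\to\infty,\qquad
 |\E W-\tau u|=o(\sigma).
\]
The centered version of $W/h$ has characteristic function
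$\exp\{\lambda(\cos\xi-1)+i\lambda d(\sin\xi-\xi)\}$ for some $|d|\leq1$.
Fourier inversion on $[-\pi,\pi]$ and dominated convergence therefore give
\[
 \Pp(W=y)=(1+o(1))\frac{h}{\sigma\sqrt{2\pi}},
\]
uniformly over lattice points $y\in[\tau u,\tau u+\sqrt\sigma\,]$. The first such
point is $\tau u$ itself if $m_0>1$. If $m_0=1$, it lies within $h=o(1)$ of
$\tau u$. Summing a geometric series, we obtain
\[
 \E f_1(W-\tau u)\geq(1+o(1))\frac{D(h)}{\sigma\sqrt{2\pi}}
 =(1+o(1))\frac{\Lambda(\mu)}{\sqrt{2\pi N}}.\qedhere
\]
\end{proof}

\section{The few-jump regime}
\label{sec:few}

When $N$ stays bounded, a bounded number of large jumps carries the variable to
the threshold. The relevant function is
\[
 \Phi(q)=\max_{n\geq1}\phi_n(q),\qquad
 \phi_n(q)=\frac1{n!}\Bigl(\frac{eq}n\Bigr)^n,
\]
for which $\Pi(N)=e^{-2N}\Phi(N^2)$. The ratio $\phi_{n+1}/\phi_n$ equals
$q/q_n^*$, where
\[
 q_n^*=(n+1)^2\theta_n,\qquad \theta_n=e^{-1}(1+1/n)^n.
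\]
These points increase with $n$. Hence $\Phi=\phi_n$ on $[q_{n-1}^*,q_n^*]$,
where $q_0^*=0$. The classical bounds \citep[Part~I, Problem~170]{ps}
\begin{equation}
 1-\frac1{2n+1}<\theta_n<1-\frac1{2n+2}
 \label{eq:theta}
\end{equation}
imply that $n(n+1)\leq q_n^*\leq n(n+2)$.

Since
\[
 e^{-2N}\phi_n(N^2)=\frac{e^{-n}n^n}{n!}\,\bigl\{e^{n-N}(N/n)^n\bigr\}^2,
\]
and the maximizing index satisfies $|n-N|\leq1$, we have
\begin{equation}
 \max_{N>0}\Pi(N)=\Pi(1)=\frac1e,\qquad
 \Pi(N)\sim
 \begin{cases}
  eN^2,&N\to0,\\
  (2\pi N)^{-1/2},&N\to\infty.
 \end{cases}
 \label{eq:Pi}
\end{equation}

\begin{lemma}[Atoms under a Laplace constraint]
\label{lem:atoms}
Let $\rho$ be a measure on $(0,\infty)$ with $\int e^{-ry}\rho(\dd y)\leq1/r$
for every $r>0$. Then
\[
 F(q):=\sum_{j\geq1}\frac{q^j}{j!}\,\rho^{*j}(\{1\})\leq\Phi(q),\qquad q>0.
\]
Equality holds for $\rho=(e/n)\delta_{1/n}$ when $\phi_n(q)=\Phi(q)$.
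\end{lemma}

\begin{proof}
The equality statement is a direct check. For the inequality, note that $F(q)/q$
is nondecreasing and that $F(q)/q^n$ is convex for every $n$. As $\phi_n(q)/q^n$
is constant, it suffices to treat $q=q_n^*$. Fix $n$, and abbreviate
$\theta=\theta_n$ and $\Phi=\Phi(q_n^*)$.

For $r>0$, complete $re^{-ry}\rho(\dd y)$ to a probability measure by an atom at
$2$. Let $(Z_j)$ be the random walk with this step law, and put
\[
 \pi_j=\Pp(Z_j=1)=r^je^{-r}\rho^{*j}(\{1\}).
\]
The steps are positive, so the events $\{Z_j=1\}$ are disjoint. Therefore
\[
 \sum_{j\leq n}\pi_j\leq\Pp(Z_n\geq1),\qquad
 \sum_{j>n}\pi_j\leq\Pp(Z_{n+1}\leq1).
\]
The Loomis--Whitney inequality for product measures \citep{lw,finner} states
that $\Pp(\bigcap_{i=1}^{n+1}E_i)\leq\prod_i\Pp(E_i)^{1/n}$ if $E_i$ does not
depend on the $i$th of $n+1$ independent variables. On $\{Z_{n+1}\leq1\}$, any
$n$ of the first $n+1$ steps have sum less than one. Hence
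$\Pp(Z_{n+1}\leq1)\leq\Pp(Z_n<1)^{(n+1)/n}$, and
\begin{equation}
 \sum_{j\leq n}\pi_j+\Bigl(\sum_{j>n}\pi_j\Bigr)^{n/(n+1)}\leq1.
 \label{eq:sperner}
\end{equation}

The $j$th term of $F(q)$ is $C_j(r)\pi_j$, where $C_j(r)=e^r(q/r)^j/j!$. For
$r\in\{n,n+1\}$ we have $n\leq q/r\leq n+2$. Thus $C_j(r)\leq C_n(r)$ for
$j\leq n$, and $C_j(r)\leq C_{n+1}(r)$ for $j>n$. With
$\zeta=e^{-1/(n+1)}/\theta$, the four relevant values are
\[
 C_n(n)=C_{n+1}(n+1)=\Phi,\qquad C_n(n+1)=\Phi/\theta,\qquad
 C_{n+1}(n)=\Phi\,\zeta^{-(n+1)/n}.
\]
Write the sum of the terms of $F(q)$ with $j\leq n$ as $\ell\Phi$, and the sum
of the other terms as $z^{n+1}\Phi$ with $z\geq0$. Applying \eqref{eq:sperner}
with $r=n$ and with $r=n+1$ gives
\begin{equation}
 \ell+\zeta z^n\leq1,\qquad \theta\ell+z^n\leq1.
 \label{eq:two-bounds}
\end{equation}
We must show that $\ell+z^{n+1}\leq1$. If $z\leq\zeta$, the first inequality
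suffices.

Otherwise $\zeta<z\leq1$. By \eqref{eq:theta}, $1/z<1/\zeta<e^{1/(2n+2)}$, so
\[
 \sum_{i=0}^nz^{-i}\leq1+n\sqrt e<2n+1<\frac1{1-\theta}.
\]
Multiplying by $(1-\theta)(1-z)z^n$ gives
$(1-\theta)(1-z^{n+1})\leq z^n-z^{n+1}$, that is,
$1-z^n\leq\theta(1-z^{n+1})$. The second inequality in \eqref{eq:two-bounds} now
yields $\ell\leq1-z^{n+1}$.
\end{proof}

\begin{proposition}[Bounded $N$]
\label{prop:few}
Suppose that $x\to\infty$ and $N\to N_0\in[0,\infty)$. Then
$T(V,c,x)\sim\Pi(N)e^{-x}$. The same holds for the supremum over scaled Skellam
laws with variance $V$ and $c_+\leq c$.
\end{proposition}

\begin{proof}
Scale so that $c=1$. Since $m=x/N\to\infty$, the formulas \eqref{eq:unit-scale}
give
\[
 V\to0,\qquad u=x+2N+o(1),\qquad q:=Vu/2\sim N^2.
\]
The function $\Phi(q)/q$ is positive and continuous on $[0,\infty)$ if it is
given the value $e$ at zero. With $q_0=N_0^2$, it is therefore enough to show
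that $e^uT/q\to\Phi(q_0)/q_0$, and likewise for the Skellam supremum.

For the upper bound, let $X\in\cC(V,1)$, and let $\nu_1$ be the restriction of
its L\'evy measure to $(1,\infty)$. Write $X=X_0+X_1$ with independent terms,
where $X_1$ is the uncompensated compound Poisson variable with L\'evy measure
$\nu_1$. Then $X_0\leq\bar X_0:=X_0-\E X_0$, and
$K_{\bar X_0}(2)\leq2A(2)V$. Thus $\E e^{2X_0}\leq1+O(V)$. Markov's inequality
for $e^{2\bar X_0}-1-2\bar X_0$ gives
\[
 \Pp(X_0\geq u)=O(Ve^{-2u})=o(qe^{-u}).
\]

For $0\leq s<1$,
\[
 \int e^{sy}\nu_1(\dd y)\leq K_X(s)+\int(1+y)\,\nu_1(\dd y)
 \leq\frac V{2(1-s)}+2V.
\]
Let $\rho$ be the image of $q^{-1}e^y\nu_1(\dd y)$ under $y\mapsto y/u$. Taking
$s=1-r/u$, we obtain
\begin{equation}
 \int e^{-ry}\rho(\dd y)\leq\frac1r+\frac4u,\qquad 0<r\leq u.
 \label{eq:rho}
\end{equation}
For every real $y$,
\[
 e^{u(1-y)}\,\Pp\bigl(X_0\geq u(1-y)\bigr)\leq(1+O(V))\,e^{-u|y-1|}.
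\]
This is trivial for $y\geq1$, and for $y<1$ it follows from the bound on
$\E e^{2X_0}$. Expanding the law of $X_1$ by the number of jumps now gives
\begin{equation}
 \frac{e^u\,\Pp(X\geq u)}q\leq o(1)+(1+o(1))
 \sum_{n\geq1}\frac{q^{n-1}}{n!}\int e^{-u|y-1|}\rho^{*n}(\dd y).
 \label{eq:expansion}
\end{equation}

By \eqref{eq:rho}, the measures $e^{-y}\rho$ are bounded and tight on
$[0,\infty)$. Given any subsequence, pass to a further one along which they
converge weakly to $e^{-y}\rho_0$. Then $\int e^{-ry}\rho_0(\dd y)\leq1/r$ for
all $r>0$, and in particular $\rho_0(\{0\})=0$. The convolution powers
$e^{-y}\rho^{*n}$ also converge weakly. Replacing $u$ by a fixed $L\geq1$ in the
integrand and then letting $L\to\infty$, we find
\[
 \limsup\int e^{-u|y-1|}\rho^{*n}(\dd y)\leq\rho_0^{*n}(\{1\}).
\]
For $u\geq4$ these integrals are at most
$\int e^{1-y}\rho^{*n}(\dd y)\leq e\,2^n$, so we may pass to the limit in the
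series. The upper limit in \eqref{eq:expansion} is thus at most
$\sum_{n\geq1}q_0^{n-1}\rho_0^{*n}(\{1\})/n!$. By Lemma~\ref{lem:atoms}, this is
at most $\Phi(q_0)/q_0$. The case $q_0=0$ follows by letting $q\downarrow0$ in
that lemma.

For the lower bound, fix $n$ with $q_0\in[q_{n-1}^*,q_n^*]$, and put $b=u/n$.
The function $B(y)=(A(y)-1)/y$ is positive and increasing on $(0,\infty)$, and
$B(y)\sim2e^y/y^3$ at infinity. Define $p$ by
\[
 \frac1p=\sup_{0<r<b}rB(b-r).
\]
Uniformly for $r\leq\sqrt b$ we have $B(b-r)\sim2e^{b-r}/b^3$. Larger values of
$r$ contribute at most $bB(b-\sqrt b)=o(e^b/b^3)$. Hence $p\sim b^3e^{1-b}/2$.
For $0<s<1$, the choice $r=b(1-s)$ gives
\[
 M_p(sb)\leq1+p\{A(sb)-1\}=1+p\,sb\,B(b-r)\leq\frac1{1-s}.
\]
So a variable $S$ with law $\Sk(V,b,p)$ has $c_+(S)\leq1$. Eventually $p<1/2$,
and then \eqref{eq:skellam} shows that $S\geq u$ on $\{\eta_+=n,\ \eta_-=0\}$.
Since $V/b^2\to0$ and $pV/b^2\sim(eq/n)e^{-u/n}$,
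\[
 \Pp(S\geq u)\geq e^{-V/b^2}\frac{(pV/b^2)^n}{n!}
 \sim\phi_n(q)e^{-u}\sim\Phi(q)e^{-u}.\qedhere
\]
\end{proof}

\section{Exact worst-case tails}
\label{sec:main}

Let $T_{\mathrm{Sk}}(V,c,x)$ be the supremum of $\Pp(S\geq\sqrt{2Vx}+cx)$ over
the laws $\Sk(V,b,p)$ with $c_+\leq c$. Clearly $T_{\mathrm{Sk}}\leq T$.

\begin{theorem}[The missing factor]
\label{thm:main}
With $m,N$ as in \eqref{eq:mN} and $\Lambda,\Pi$ as in \eqref{eq:factors},
\[
 \lim_{x\to\infty}\ \sup_{V,c>0}
 \left|\frac{e^x\,T(V,c,x)}{\Lambda(m)\Pi(N)}-1\right|=0.
\]
The same statement holds with $T_{\mathrm{Sk}}$ in place of $T$.
\end{theorem}

\begin{proof}
Every sequence $(V,c,x)$ with $x\to\infty$ has a subsequence along which $m$ and
$N$ converge in $[1,\infty]$ and $[0,\infty]$. It suffices to show that both
ratios tend to one along such a subsequence. If $N\to\infty$, this follows from
Propositions~\ref{prop:many-upper} and~\ref{prop:many-lower}, from
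\eqref{eq:Pi}, and from the continuity and positivity of $\Lambda$ on
$[1,\infty]$. Otherwise $m\to\infty$, so $\Lambda(m)\to1$, and
Proposition~\ref{prop:few} applies.
\end{proof}

\begin{theorem}[Uniqueness of the least favorable law]
\label{thm:rigidity}
Let $x\to\infty$ and $m\to m_0\in(1,\infty)$. Suppose that $X\in\cC(V,c)$ and
$\Pp(X\geq u)\sim T(V,c,x)$. Then the image of $H_X/V$ under $y\mapsto y/c$
converges weakly to
\[
 p_{m_0}\delta_{b_{m_0}}+(1-p_{m_0})\delta_{-b_{m_0}},
 \qquad b_{m_0}=\frac{m_0h_{m_0}}{m_0-1}.
\]
The map $m\mapsto p_m$ is a decreasing bijection from $(1,\infty)$ onto
$(0,(2+\sqrt3)/4)$.
\end{theorem}

\begin{proof}
Here $N\to\infty$, and Theorem~\ref{thm:main} puts us in the equality case of
Proposition~\ref{prop:many-upper}. Thus $H_{tX}/N\to H_{m_0}^*$. The identities
$Vt^2=2N/m$ and $ct=1-1/m$ turn this into the stated convergence. The last
assertion is part of Proposition~\ref{prop:family}.
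\end{proof}

\begin{corollary}[Best constant and orders of magnitude]
\label{cor:orders}
The following statements hold.
\begin{enumerate}
\item As $x\to\infty$, $\sup_{V,c>0}e^xT(V,c,x)\to1/e$.
\item For fixed $V,c>0$ and $x\to\infty$,
\[
 T(V,c,x)\sim\Bigl(\frac{c^2}{2\pi^2Vx}\Bigr)^{1/4}e^{-x}.
\]
\item There is an absolute constant $C$ such that, for all $V,c>0$ and $x\geq1$,
\[
 C^{-1}\min\{N^2,N^{-1/2}\}\leq e^xT(V,c,x)\leq C\min\{N^2,N^{-1/2}\}.
\]
\end{enumerate}
\end{corollary}

\begin{proof}
For given $x$, the parameter $N$ takes every value in $(0,x)$. On
$N\geq\sqrt x$, the product $\Lambda(m)\Pi(N)$ tends to zero uniformly. On
$N\leq\sqrt x$ we have $m\geq\sqrt x$, so $\Lambda(m)\to1$ uniformly. Part~1 now
follows from \eqref{eq:Pi}. In part~2, $m\to\infty$ and $N\sim\sqrt{Vx/2}/c$.

Theorem~\ref{thm:main} and \eqref{eq:Pi} prove part~3 for all $x$ at or above an
absolute constant $x_0\geq1$. Let $1\leq x\leq x_0$. Then $N\leq x_0$, so the
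minimum is comparable to $N^2$. Chebyshev's inequality gives
\[
 T\leq\frac V{u^2}=\frac2{x(m+1)^2}\leq2N^2.
\]
For fixed $V$ and $c$, the quantity $T$ decreases in $x$ and $N$ increases in
$x$. The lower bound at $x_0$ therefore gives the lower bound at $x$.
\end{proof}

\begin{remark}[Sums of many small terms]
Fix $V,c,x$. Let $T_n$ be the supremum of $\Pp(\xi_1+\dots+\xi_n\geq u)$ over
centered i.i.d.\ variables whose sum satisfies \eqref{eq:subgamma}. Taking
convolution roots gives $T_n\geq T$. Conversely, these sums have variance at
most $V$, so they are tight and uniformly integrable. Any weak limit as
$n\to\infty$ is centered and infinitely divisible, and it satisfies
\eqref{eq:subgamma} by Fatou's lemma. Since $[u,\infty)$ is closed,
$\limsup T_n\leq T$. Thus $T=\lim_nT_n$, and Theorem~\ref{thm:main} also
describes the worst case for such sums when $n\to\infty$ first.
\end{remark}

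\begin{remark}[The role of infinite divisibility]
No factor is missing asymptotically if all centered laws satisfying
\eqref{eq:subgamma} are allowed. Fix $V,c$ and $0<\vartheta<1$. Let $X$ be the
centered two-point variable with $\Pp(X=u)=\vartheta e^{-x}$, and choose
$s_0<1/c$ with $\bar K(s_0)=-\log(1-\vartheta)$. For $s_0\leq s<1/c$,
\[
 \E e^{sX}\leq1+\vartheta e^{su-x}\leq1+\vartheta e^{\bar K(s)}
 \leq e^{\bar K(s)}.
\]
For $0\leq s\leq s_0$ we have $\E e^{sX}\leq1+s^2e^{s_0u}\E X^2/2$, and
$e^{s_0u}\E X^2\to0$ as $x\to\infty$. Hence \eqref{eq:subgamma} holds for all
large $x$.
\end{remark}

\section{Discussion}

The tail of an infinitely divisible law is made large by two effects that the
Chernoff bound ignores. The tilted law should have small variance, and it should
sit on a coarse lattice through the threshold. The monotonicity
\eqref{eq:monotone} shows that the second effect wins, so the span should be as
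large as tangency to the envelope permits. Negative jumps make a larger span
possible, until the variance constraint \eqref{eq:span-bound} binds. This is why
a two-sided law solves a one-sided problem. By Theorem~\ref{thm:rigidity}, when
$m$ converges in $(1,\infty)$, laws without negative jumps fall short of $T$ by
a constant factor. This includes the compound Poisson law with $K_X=\bar K$.

The regimes of the Skellam scale correspond to regimes of Bernstein's
inequality. The transition point $p_+$ is the limit of $p_m$ at the Gaussian end
$m\downarrow1$. Rare positive jumps appear at the exponential end $m\to\infty$.
There the worst case is governed by about $N$ equal jumps, and the constant
$1/e$ is the Poisson probability of exactly one jump at unit intensity.

Several questions remain. The proof uses compactness and gives no rate in
\eqref{eq:main-intro}, nor a value for the constant $C$ in
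Corollary~\ref{cor:orders}. The bound $1/e$ is asymptotic, and we do not
identify the maximizer at a finite level $x$. We also place no restriction on
the left scale $c_-$. Such a restriction excludes the extremal laws for some
values of $m$, and the exact factor is then open.

\end{document}
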